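# Exact minimax estimation of the eigenvalues of a normal covariance matrix – the case of separated eigenvalues –

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the ordered eigenvalues of a $p\times p$ normal covariance matrix from $n$ observations, under scale-invariant quadratic loss or Kullback–Leibler loss. Sheena expressed the information lost with the sample eigenvectors as a curvature term, which diverges as two population eigenvalues merge, and related it to an excess risk. We determine how much of this excess is unavoidable. Suppose that $n\ge\max(2p,K^2)$ and that consecutive log-eigenvalues differ by at least $K/\sqrt n$, where $K$ exceeds an absolute constant. We show that 1) the minimax risk is exactly that of $p$ independent chi-square scale problems with $n,n-1,\dots,n-p+1$ degrees of freedom, and a linear estimator attains it, 2) an estimator that spreads the sample eigenvalues apart reverses the sign of the divergent part of the curvature term. We also prove two converses: 3) for large $p$, the minimax formula fails when $K$ is small, 4) for quadratic loss, fixed $p$ and $n\to\infty$, no estimator improves the coefficient of the reversed term.

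MSC(2020) *Subject Classification*: Primary 62C20; Secondary 62H12

*Key words and phrases:* information loss, statistical curvature, minimax estimator, Wishart distribution, eigenvalue gap.

## 1 Introduction

Let $\boldsymbol S\sim\mathcal W_p(n,\boldsymbol\Sigma)$ be the product-sum matrix of $n$ independent observations from $N(\boldsymbol 0,\boldsymbol\Sigma)$, where $n\ge p\ge2$. Write the spectral decompositions as
$$
\boldsymbol\Sigma=\boldsymbol\Gamma\operatorname{diag}(\boldsymbol\lambda)\boldsymbol\Gamma^t,\qquad \boldsymbol S=\boldsymbol H\operatorname{diag}(\boldsymbol l)\boldsymbol H^t,
$$
with $\lambda_1>\dots>\lambda_p$ and $l_1>\dots>l_p$. The risk of an estimator of $\boldsymbol\lambda$ is $R(\hat{\boldsymbol\lambda},\boldsymbol\Sigma)=E\sum_a\varphi(\hat\lambda_a/\lambda_a)$, where
$$
\varphi(u)=(u-1)^2/2\quad\text{(quadratic loss)}\qquad\text{or}\qquad\varphi(u)=u-\log u-1\quad\text{(K-L loss)}.
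$$

Using the theory of Amari [1], Sheena [14] calculated the asymptotic information loss of $\boldsymbol l$. Its leading term is
$$
IL=\sum_{a<b}\frac{\lambda_a^2+\lambda_b^2}{(\lambda_a-\lambda_b)^2}=\binom p2+2V,\qquad V\triangleq\sum_{a<b}\frac{\lambda_a\lambda_b}{(\lambda_a-\lambda_b)^2}.\tag{1}
$$
This is half the statistical curvature of the submanifold with fixed eigenvalues. In [14], $n^{-2}IL$ also appears as the excess quadratic risk of the bias-corrected sample eigenvalues over the unbiased estimator that knows $\boldsymbol\Gamma$. We ask how much of this excess every estimator must pay.

The two parts of (1) turn out to behave differently. The constant $\binom p2$ is the trace of an exact cost: the $a$th eigenvalue loses $a-1$ degrees of freedom. The divergent part $2V$ adds nothing to the minimax risk, provided that $n\ge\max(2p,K^2)$ and the logarithmic gaps are at least $K/\sqrt n$ for a large absolute constant $K$. It can even be turned into a gain of asymptotically the same size.

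Earlier decision-theoretic work on $\boldsymbol\lambda$ concerns domination (Dey [4], Jin [8]) and admissibility (Sheena and Takemura [17]). For $\boldsymbol\Sigma$ itself, the exact minimax risk goes back to James and Stein [7]. Their argument uses the triangular group, which does not preserve the problem of estimating $\boldsymbol\lambda$.

The work closest to ours is Takemura and Sheena [18]. They showed that the $l_a/\lambda_a$ become independent $\chi^2_{n-a+1}$ variables when all ratios $\lambda_{a+1}/\lambda_a$ tend to zero, and applied this to tail minimaxity for $\boldsymbol\Sigma$. See [15] for an expansion around that limit and [16] for a block version. The divisors $n-a+1$ are suggested by this limit and also appear in Tsai [19]. We know of no earlier determination of the finite-sample minimax risk for $\boldsymbol\lambda$.

Our main task is to prove a risk inequality that holds from infinite dispersion down to gaps of the order of the sampling error, uniformly in $p$. In this range $n^{-1/2}\sum_{b\ne a}\lambda_b/|\lambda_a-\lambda_b|$ is unbounded, so the smallness condition of relative perturbation theory (Jirak and Wahl [9]) is not available. We use an induction on the dimension instead.

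Section 2 gives a uniform risk formula for a family of estimators. Section 3 derives the exact minimax risk and shows that the order of the gap is sharp for large $p$. Section 4 bounds the possible gain. Section 5 contains comments, and the proofs are in the Appendix.

## 2 Risk and Statistical Curvature

Put $d_a=n-a+1$. Let $c_a=d_a+2$ for quadratic loss and $c_a=d_a$ for K-L loss. This is the unique constant $c$ that minimizes $E\varphi(\chi^2_{d_a}/c)$. The minimum is $\rho(d_a)$, where
$$
\rho(d)=\frac1{d+2}\quad\text{(quadratic loss)},\qquad\rho(d)=\log d-E\log\chi^2_d\quad\text{(K-L loss)}.
$$
Our benchmark and parameter space are
$$
R_{n,p}\triangleq\sum_{a=1}^p\rho(n-a+1),\qquad\mathcal S(g)\triangleq\{\boldsymbol\Sigma\mid\log(\lambda_a/\lambda_{a+1})\ge g,\ 1\le a<p\}.
$$

For $u\ne0$ define
$$
s(u)=\frac{\operatorname{sgn}u}{e^{|u|}-1},\qquad v(u)=-s'(u)=|s(u)|+s(u)^2 .
$$
Write $x_{ab}=\log(\lambda_a/\lambda_b)$, $s_{ab}=s(x_{ab})$ and $v_{ab}=v(x_{ab})$. Then $V=\sum_{a<b}v_{ab}$. We also use
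$$
U\triangleq\sum_{a<b}(b-a)s_{ab},\qquad k_a\triangleq\sum_{b\ne a}s_{ab},\qquad\tau_a\triangleq d_a+k_a=n+\sum_{b\ne a}\frac{\lambda_b}{\lambda_a-\lambda_b}.
$$
The number $\tau_a$ is the approximation of Lawley [10] to $E[l_a/\lambda_a]$. We estimate $k_a$ by
$$
\hat k_a=\sum_{b\ne a}\operatorname{sgn}(b-a)\,s\Bigl(\max\bigl\{|\log(l_a/l_b)|,\ |a-b|/\sqrt n\bigr\}\Bigr)
$$
and consider the estimators
$$
\hat\lambda_a^{(\theta)}=\frac{l_a}{c_a}\Bigl(1+(\theta-1)\frac{\hat k_a}{d_a}\Bigr),\qquad0\le\theta\le4 .
$$
The choice $\theta=0$ removes the bias term $k_a$. The choice $\theta=1$ gives the linear estimator $l_a/c_a$. The choice $\theta=2$ doubles the bias term, and so pushes close sample eigenvalues further apart.

**Proposition 1.** *There are absolute constants $K_0$ and $C$ with the following property. Let $K\ge K_0$, $n\ge\max(2p,K^2)$, $\boldsymbol\Sigma\in\mathcal S(K/\sqrt n)$ and $0\le\theta\le4$. Then for either loss,*
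$$
R(\hat{\boldsymbol\lambda}^{(\theta)},\boldsymbol\Sigma)=R_{n,p}+\sum_{a<b}\frac{(\theta^2-4\theta+2)\,v_{ab}-\theta^2(b-a)\,s_{ab}}{d_a^2}+r,\qquad|r|\le\frac{C}{K^{1/3}}\,\frac{V+U}{n^2}.\tag{2}
$$

The remainder is small relative to $(V+U)/n^2$, however small or large that quantity is. Hence (2) can decide the sign of $R-R_{n,p}$ on the whole of $\mathcal S(K/\sqrt n)$ for a given $n$.

For fixed $p$ we have $R_{n,p}-p\rho(n)=\binom p2n^{-2}+O(n^{-3})$. If $\boldsymbol\lambda$ is also fixed, we may take $K$ proportional to $\sqrt n$, and (2) gives the following limits.

| $\theta$ | $0$ | $1$ | $2$ |
|---|---|---|---|
| $\lim n^2\{R-p\rho(n)\}$ | $\binom p2+2V$ | $\binom p2-V-U$ | $\binom p2-2V-4U$ |

The first entry is $IL$. The other two show that its divergent part is a price paid for bias correction.

## 3 Minimax Estimation of $\boldsymbol\lambda$ when $\boldsymbol\Gamma$ is unknown

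Let
$$
\mathcal R_{n,p}(g)\triangleq\inf_{\hat{\boldsymbol\lambda}}\ \sup_{\boldsymbol\Sigma\in\mathcal S(g)}R(\hat{\boldsymbol\lambda},\boldsymbol\Sigma).
$$
The infimum is over all estimators, including those that use $\boldsymbol H$.

**Proposition 2.** *For either loss, all $n\ge p$ and all $g>0$, we have $\mathcal R_{n,p}(g)\ge R_{n,p}$.*

For $1\le\theta\le3$, formula (2) gives $R\le R_{n,p}-(1-CK^{-1/3})(V+U)/n^2$. Together with Proposition 2, this proves our main result.

**Corollary 1.** *There is an absolute constant $K_1$ such that, if $n\ge\max(2p,K_1^2)$ and $g\ge K_1/\sqrt n$, then for either loss*
$$
\mathcal R_{n,p}(g)=\sum_{a=1}^p\rho(n-a+1).
$$
*Every $\hat{\boldsymbol\lambda}^{(\theta)}$ with $1\le\theta\le3$ is then minimax on $\mathcal S(g)$. In particular, $l_a/(n-a+1)$ is minimax for K-L loss, and $l_a/(n-a+3)$ is minimax for quadratic loss.*

When $\boldsymbol\Gamma$ is known, the data reduce to $p$ independent variables $\lambda_a\chi^2_n$, and the minimax risk is $p\rho(n)$. So in the range of Corollary 1, ignorance of $\boldsymbol\Gamma$ costs the $a$th eigenvalue exactly $a-1$ degrees of freedom. This cost does not depend on $g$, although the curvature on $\mathcal S(K_1/\sqrt n)$ can be of order $np$.

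The constant $K_1$ cannot be made arbitrarily small.

**Proposition 3.** *For every $N>1$ there are $\kappa>0$ and $p_0$ such that, for either loss, all $p\ge p_0$ and all $n\ge2p$,*
$$
\mathcal R_{n,p}(\kappa/\sqrt n)\ge N\,R_{n,p}.
$$

## 4 The Largest Gain from the Curvature

Under the assumptions of Proposition 1, with $K$ large, the spreading estimator satisfies
$$
R(\hat{\boldsymbol\lambda}^{(2)},\boldsymbol\Sigma)\le R_{n,p}-(2-CK^{-1/3})\frac V{n^2}\qquad\text{on }\mathcal S(K/\sqrt n).
$$
The gain need not be of second order. For $\lambda_a=e^{-Ka/\sqrt n}$, it is at least a constant times $K^{-2}R_{n,p}$. The next result shows that the coefficient $2$ is the best possible.

**Proposition 4.** *Consider quadratic loss, and fix $p\ge2$ and $\varepsilon>0$. There are $g>0$ and $n_0$ such that, for every $n\ge n_0$ and every estimator $\hat{\boldsymbol\lambda}$, some $\boldsymbol\Sigma\in\mathcal S(g)$ satisfies*
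$$
R(\hat{\boldsymbol\lambda},\boldsymbol\Sigma)>R_{n,p}-(2+\varepsilon)\frac V{n^2}.
$$

Thus the term $+2V$ in the excess risk of [14] can be improved to $-2V$, and to no lower multiple of $V$.

## 5 Remark

1. Some truncation in $\hat k_a$ is necessary. The density of $\boldsymbol l$ vanishes only to first order at $l_a=l_{a+1}$, so $(l_a-l_{a+1})^{-1}$ is not locally square integrable. The untruncated bias-corrected estimator of [14] therefore has infinite variance, and the variance expansion given there should be read formally. This explains the unstable simulations reported in that paper. The case $\theta=0$ of (2) is a rigorous counterpart for the risk.

2. We have not evaluated $K_1$. We leave open whether Corollary 1 extends to $p\le n<2p$, and whether its formula fails at small gaps for each small $p$. The proof of Proposition 2 uses the fact that the condition number is unbounded on $\mathcal S(g)$.

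## 6 Appendix

### 6.1 Proof of Proposition 1

Put $g=K/\sqrt n\le1$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute, and $K_0$ is as large as required. Note that $n^{-1/2}\le1/K$. We write $\|\cdot\|_q$ for the $L^q$ norm, and sums over $b$ omit $b=a$. For the sake of an induction we allow $p=1$. Define
$$
V_a=\sum_bv_{ab},\qquad W_a=V_a+\sum_b|a-b|\,|s_{ab}|,
$$
$$
L_{ab}=\frac{\min(|x_{ab}|,1)}g\ge1,\qquad\eta_{ab}=\frac{L_{ab}^{1/4}}{\sqrt n}+\frac{|a-b|}n .
$$

**Lemma 1.** *We have*
$$
W_a+|k_a|\le Cn/K^2,\qquad n/4\le\tau_a\le2n,\qquad|\log(\tau_a/\tau_b)|\le C\eta_{ab},\tag{3}
$$
$$
\sum_bv_{ab}\eta_{ab}^2\le\frac C{K^2},\qquad\sum_b(v_{ab}\eta_{ab}^2)^2\le\frac{CV_a}{nK^2},\qquad\sum_bv_{ab}\Bigl(1+\frac1{|x_{ab}|}\Bigr)\eta_{ab}^2\le\frac{CW_a}{K\sqrt n},\tag{4}
$$
$$
\sum_bv_{ab}\eta_{ab}\le\frac CK\min(\sqrt{V_a},\,W_a).\tag{5}
$$

*Proof.* We use $|x_{ab}|\ge g|a-b|$ and the bounds
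$$
|s(u)|\le|u|^{-1},\qquad|s(u)|\le C|u|^{-5/4},\qquad v(u)\le u^{-2}.
$$
Since $us(u)$ is decreasing and integrable on $(0,\infty)$, we also have $\sum_{j\ge1}js(jg)\le Cg^{-2}$. Thus $W_a\le Cg^{-2}$ and $|k_a|\le Cg^{-5/4}$. This proves the first two claims of (3).

For the third claim it suffices to show $|k_a-k_b|\le CL_{ab}^{1/4}/g$. If $|x_{ab}|\ge1$, this follows from $|k_a|,|k_b|\le Cg^{-5/4}$. Suppose $|x_{ab}|<1$. The indices $j$ with $|x_{aj}|\le2|x_{ab}|$ lie within $3L_{ab}$ of both $a$ and $b$. They contribute at most $Cg^{-1}\log(2L_{ab})$ to each of $k_a$ and $k_b$. For the other indices, $|s_{aj}-s_{bj}|\le4|x_{ab}|/x_{aj}^2$, and these terms sum to at most $C/g$.

The definition of $\eta_{ab}$ gives
$$
v_{ab}\eta_{ab}^2\le\frac2{K^2}\Bigl(|a-b|^{-3/2}+\frac1n\Bigr),\qquad n\eta_{ab}^2\le\frac{4|x_{ab}|}g .
$$
The first bound proves the first claim of (4). The second gives $v_{ab}\eta_{ab}^4\le16/(nK^2)$, hence the second claim. It also handles the terms with $|x_{ab}|\le1$ in the third claim. For $|x_{ab}|>1$, use $v_{ab}\le2|s_{ab}|$ and
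$$
\sqrt n\,\eta_{ab}^2\le2(ng)^{-1/2}+2|a-b|n^{-1/2}\le4|a-b|/K .
$$
Finally, (5) follows from (4) by the Cauchy–Schwarz inequality and by $\sqrt n\,\eta_{ab}\ge1$. ∎

Let $\boldsymbol Z$ be an $n\times p$ standard normal matrix with columns $\boldsymbol z_b$, and let $\boldsymbol\Lambda=\operatorname{diag}(\boldsymbol\lambda)$. We realize $\boldsymbol l$ as the spectrum of $\boldsymbol\Lambda^{1/2}\boldsymbol Z^t\boldsymbol Z\boldsymbol\Lambda^{1/2}$. Equivalently, it is the nonzero spectrum of $\sum_{j=1}^p\lambda_j\boldsymbol z_j\boldsymbol z_j^t$. Put $t_a=l_a/\lambda_a$.

**Lemma 2.** *We have $\|t_a/n\|_{128}+\|n/t_a\|_{128}\le C$ and $\|\log t_a-E\log t_a\|_{32}\le C_1/\sqrt n$, with $C_1$ absolute.*

*Proof.* Let $\omega_-$ and $\omega_+$ be the extreme eigenvalues of $\boldsymbol Z^t\boldsymbol Z$. The min-max principle gives $\omega_-\le t_a\le\omega_+$. For $u\ge1$, Theorem II.13 of [3] and Proposition 10.4 of [6] give
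$$
P(\omega_+^{1/2}\ge\sqrt n+\sqrt p+u)\le e^{-u^2/2},\qquad P\Bigl(\omega_-^{-1/2}\ge\frac{e\sqrt n\,u}{n-p+1}\Bigr)\le u^{-(n-p)} .
$$
Since $n-p\ge n/2$ is large, $\omega_+/n$ and $n/\omega_-$ are bounded in $L^{128}$.

Let $\boldsymbol h$ be a unit eigenvector of $\boldsymbol\Lambda^{1/2}\boldsymbol Z^t\boldsymbol Z\boldsymbol\Lambda^{1/2}$ for $l_a$, and let $\boldsymbol w=\boldsymbol\Lambda^{1/2}\boldsymbol h$. Then $l_a=|\boldsymbol Z\boldsymbol w|^2$ and $\nabla_{\boldsymbol Z}l_a=2\boldsymbol Z\boldsymbol w\boldsymbol w^t$. Hence $|\nabla\log(l_a+\epsilon)|\le2\omega_-^{-1/2}$ almost everywhere, for every $\epsilon>0$. Apply the Gaussian inequality $\|f-Ef\|_{32}\le C\|\nabla f\|_{32}$ for locally Lipschitz $f$ (Pisier [13]), and let $\epsilon\downarrow0$. ∎

**Lemma 3.** *Fix $a$ and $A\ge1$. Suppose that random variables $\delta_b$, $b\ne a$, satisfy*
$$
\|\delta_b\|_{32}\le A\eta_{ab},\qquad\|e^{|\delta_b|}\|_{64}\le A.\tag{6}
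$$
*Let $\mathcal B_b=\{|\delta_b|>|x_{ab}|/2\}$ and $\mathcal B=\bigcup_b\mathcal B_b$. Then, with constants depending only on $A$,*
$$
P(\mathcal B_b)\le C(v_{ab}\eta_{ab}^2)^8,\qquad P(\mathcal B)^{1/4}\le CV_a/(nK^2).\tag{7}
$$
*Suppose further that $\|\zeta_b\|_8\le A$, that $Y=\sum_b\zeta_b\{s(x_{ab}+\delta_b)-s_{ab}\}$ outside $\mathcal B$, and that $\|Y1_{\mathcal B}\|_8\le A\sqrt n$. Then*
$$
\|Y\|_4\le\frac{C\sqrt{V_a}}K,\qquad\Bigl\|Y+\sum_b\zeta_bv_{ab}\delta_b\Bigr\|_2\le\frac{CW_a}{K\sqrt n}.\tag{8}
$$

*Proof.* Put $D_b=e^{2|\delta_b|}-1$. Hölder's inequality gives $\|D_b\|_{16}\le C\eta_{ab}$. On $\mathcal B_b$ we have $D_b>1/|s_{ab}|\ge v_{ab}^{-1/2}$. Markov's inequality and (4) now give (7).

We have $v(x+\delta)\le4e^{|\delta|}v(x)$ for $|\delta|\le|x|/2$, and $|v'(u)|\le v(u)(1+2/|u|)$. Therefore, outside $\mathcal B_b$,
$$
\begin{aligned}
|s(x_{ab}+\delta_b)-s_{ab}|&\le Cv_{ab}D_b,\\
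|s(x_{ab}+\delta_b)-s_{ab}+v_{ab}\delta_b|&\le Cv_{ab}(1+|x_{ab}|^{-1})D_b^2 .
\end{aligned}\tag{9}
$$
By (4) and (5), the complement of $\mathcal B$ contributes to (8) no more than the stated amounts. By Hölder's inequality and (5), the event $\mathcal B$ contributes at most $C\sqrt nP(\mathcal B)^{1/8}$ and $C\sqrt nP(\mathcal B)^{1/4}$, respectively. Now use (7). ∎

**Removing one eigenvalue.** Fix $a$, and let $\boldsymbol M=\sum_{b\ne a}\lambda_b\boldsymbol z_b\boldsymbol z_b^t$. Label its nonzero eigenvalues in decreasing order as $\mu_b$, $b\ne a$. They are the sample eigenvalues of a problem of dimension $p-1$ that satisfies the same assumptions.

Put $t_b'=\mu_b/\lambda_b$, and let $\tau_b'$ be Lawley's approximation for this smaller problem. Then
$$
|\tau_b-\tau_b'|=\frac{\lambda_a}{|\lambda_a-\lambda_b|}\le\frac{2\sqrt n}K.\tag{10}
$$
By interlacing, almost surely $l_b>\mu_b$ for $b<a$, $l_b<\mu_b$ for $b>a$, and $\mu_{a+1}<l_a<\mu_{a-1}$. Here $\mu_0=\infty$ and $\mu_{p+1}=0$.

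Let $\xi_b$ be the coordinate of $\boldsymbol z_a$ along the unit eigenvector of $\boldsymbol M$ for $\mu_b$. The $\xi_b$ are independent standard normal variables. Put
$$
Q=|\boldsymbol z_a|^2-\sum_{b<a}\xi_b^2\sim\chi^2_{d_a}.
$$
The pair $(Q,\boldsymbol\xi)$ is independent of $\boldsymbol M$. For $b<a$, $\xi_b$ is independent of $Q$. For $b>a$, $\xi_b^2$ is one of the $d_a$ summands of $Q$.

The eigenvalue equation $1=\lambda_a\boldsymbol z_a^t(l_a\boldsymbol I-\boldsymbol M)^{-1}\boldsymbol z_a$ becomes
$$
t_a=Q+\Phi(t_a),\qquad\Phi(t)\triangleq\sum_b\xi_b^2\,s\bigl(x_{ab}+\log(t/t_b')\bigr).\tag{11}
$$
The function $t-\Phi(t)$ is strictly increasing on $\mathcal I=(\mu_{a+1}/\lambda_a,\ \mu_{a-1}/\lambda_a)$. We shall compare $\Phi$ with $\Psi_0\triangleq\sum_b\xi_b^2s_{ab}$. As a sum of independent variables, it satisfies
$$
E\Psi_0=k_a,\qquad\operatorname{Var}\Psi_0=2\sum_bs_{ab}^2,\qquad\|\Psi_0-k_a\|_8\le C\sqrt{V_a}\le C\sqrt n/K.\tag{12}
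$$

**Lemma 4.** *With $A_1=32+3C_1$, we have $\|\log(t_a/\tau_a)\|_{32}\le A_1/\sqrt n$ for every $a$.*

*Proof.* We use induction on $p$, with $n$ and $K$ fixed. When $p=1$, the argument below applies with $\Phi=0$ and needs no hypothesis.

Put $t_\pm=\tau_a\pm4\sqrt n$. By the induction hypothesis, (3), (10) and Lemma 2, the variables $\delta_b=\log(t_\pm/t_b')$ satisfy (6) with a constant independent of $p$ and $K$. Outside the corresponding event $\mathcal B$, each $x_{ab}+\delta_b$ has the sign of $x_{ab}$, so $t_\pm\in\mathcal I$.

Apply Lemma 3 to $Y=(\Phi(t_\pm)-\Psi_0)1_{\mathcal B^c}$, and use (12). With probability at least $1-C/K$, both points $t_\pm$ lie in $\mathcal I$ and satisfy $|\Phi(t_\pm)-k_a|<\sqrt n$. Also $P(|Q-d_a|\le3\sqrt n)\ge7/9$. On the intersection of these events,
$$
t_--\Phi(t_-)<Q<t_+-\Phi(t_+),
$$
so (11) gives $t_-<t_a<t_+$.

For large $K_0$ it follows that $|\log(t_a/\tau_a)|\le32/\sqrt n$ with probability at least $1/2$. Lemma 2 then gives $|E\log(t_a/\tau_a)|\le(32+2C_1)/\sqrt n$. A second use of Lemma 2 closes the induction with the same constant $A_1$. ∎

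**Comparison with a chi-square variable.** We drop the index $a$ from $t,\tau,d,c,k,\hat k$. Put $\Psi=t-Q$ and $y=\log(t/\tau)$. Lemmas 2 and 4 give $\|t-\tau\|_{16}\le C\sqrt n$. Hence
$$
\|\Psi-\Psi_0\|_8\le C\sqrt n,\qquad\|t/d-1\|_{16}\le C/K.
$$
By (11), Lemma 3 applies with $\delta_b=\log(t/t_b')$, $\zeta_b=\xi_b^2$ and $Y=\Psi-\Psi_0$. It gives
$$
\|\Psi-\Psi_0\|_4\le\frac{C\sqrt{V_a}}K,\qquad\Bigl\|\Psi-\Psi_0+\sum_b\xi_b^2v_{ab}\log\frac t{t_b'}\Bigr\|_2\le\frac{CW_a}{K\sqrt n}.\tag{13}
$$

Lemma 3 also applies with $\delta_b=\log(t/t_b)$, $\zeta_b=1$ and $Y=\hat k-k$. Indeed, the truncation in the $b$th term of $\hat k$ is inactive outside $\mathcal B_b$. By (9),
$$
|\hat k-k|\le C\sum_bv_{ab}D_b+2\sqrt n\sum_b1_{\mathcal B_b},
$$
and the right side has $L^8$ norm $O(\sqrt n)$ by (4), (5) and (7). Thus
$$
\|\hat k-k\|_4\le\frac{C\sqrt{V_a}}K,\qquad\Bigl\|\hat k-k+\sum_bv_{ab}\log\frac t{t_b}\Bigr\|_2\le\frac{CW_a}{K\sqrt n}.\tag{14}
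$$

We have $\|y-(t-\tau)/\tau\|_2\le C/n$ and $t-\tau=(Q-d)+(\Psi-k)$. So (3), (12) and (13) give
$$
\|y-(Q-d)/d\|_2\le C/(K\sqrt n).\tag{15}
$$
In particular $|Ey|\le C/(K\sqrt n)$.

Apply this bound on the mean to the index $b$, in both the full and the smaller problem. With (10), it shows that $\log(t_b/t_b')$ has mean $O(1/(K\sqrt n))$. This variable has constant sign by interlacing, so its $L^1$ norm obeys the same bound. Its $L^4$ norm is $O(n^{-1/2})$ by Lemma 4. The inequality $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ then gives
$$
\|\log(t_b/t_b')\|_2\le CK^{-1/3}n^{-1/2}.\tag{16}
$$

**The risk of one coordinate.** We have $\hat\lambda_a^{(\theta)}/\lambda_a=(Q+\Delta)/c$, where $\Delta=\Psi+(\theta-1)t\hat k/d$. The truncation ensures
$$
|\hat k|/d\le2(1+\log n)/\sqrt n\le CK^{-1/2},
$$
so the estimator is positive. Taylor's formula gives
$$
\varphi\Bigl(\frac{Q+\Delta}c\Bigr)=\varphi\Bigl(\frac Qc\Bigr)+\frac1{c^2}\Bigl(T\Delta+\frac12\Theta\Delta^2\Bigr).\tag{17}
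$$
For quadratic loss, $T=Q-d-2$ and $\Theta=1$. For K-L loss, $T=d(Q-d)/Q$, and $\Theta$ lies between $(d/Q)^2$ and $(d/(Q+\Delta))^2$. In both cases
$$
E[TQ]=0,\qquad ET=-2+O(1/n),\qquad\|T-(Q-d)\|_4\le C,\qquad\|\Theta-1\|_3\le CK^{-1/2}.\tag{18}
$$

We first calculate $E[T\Psi]$. For $b>a$ we have $E[T\xi_b^2]=E[TQ]/d=0$. For $b<a$ we have $E[T\xi_b^2]=ET$. By (15) and (18),
$$
E[Ty]=2+O(1/K),\qquad E[T\xi_b^2y]=2+O(1/K).
$$
Now $\log(t/t_b')=y+\log(\tau/t_b')$. The last term is independent of $(Q,\boldsymbol\xi)$ and has mean $O(\eta_{ab})$. Since $\|T\|_2\le C\sqrt n$, we obtain from (13) and (5)
$$
E[T\Psi]=2\sum_{b<a}s_{ba}-2V_a+O(W_a/K).\tag{19}
$$

Next put $\tilde T=Tt/d$. Then $\|\tilde T-T\|_2\le C\sqrt n/K$. Also $E\tilde T=E[T\Psi]/d=O(W_a/n)$, which is bounded by (3). Decompose
$$
\log\frac t{t_b}=\log\frac\tau{\tau_b'}+\Bigl(y-\log\frac{t_b'}{\tau_b'}-\log\frac{t_b}{t_b'}\Bigr).
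$$
The first term is a constant of size $O(\eta_{ab})$. The bracket has $L^2$ norm $O(n^{-1/2})$, so replacing $\tilde T$ by $T$ in its product with the bracket changes the expectation by $O(1/K)$. The middle term of the bracket is independent of $T$, and the last is controlled by (16). Therefore
$$
E[\tilde T\log(t/t_b)]=2+O(K^{-1/3}+\eta_{ab}).
$$
Moreover $kE\tilde T=O(W_a/K^2)$. By (14) and (5), $E[\tilde T\hat k]=-2V_a+O(K^{-1/3}W_a)$. Together with (19), this gives
$$
E[T\Delta]=2\sum_{b<a}s_{ba}-2\theta V_a+O(K^{-1/3}W_a).\tag{20}
$$

For the quadratic term of (17), put $\Delta_0=\Psi_0+(\theta-1)k$. Then
$$
\Delta-\Delta_0=\Psi-\Psi_0+(\theta-1)\{(t/d-1)k+(t/d)(\hat k-k)\}.
$$
By (12)–(14),
$$
E\Delta_0^2=\theta^2k^2+2\sum_bs_{ab}^2,\qquad\|\Delta_0\|_3+K\|\Delta-\Delta_0\|_3\le C(|k|+\sqrt{V_a}).
$$
Insert these bounds, (18) and (20) into (17). With $w_a\triangleq d_a^{-2}$, we find
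$$
E\varphi\Bigl(\frac{\hat\lambda^{(\theta)}_a}{\lambda_a}\Bigr)-\rho(d_a)=w_a\Bigl\{2\sum_{b<a}s_{ba}+\sum_bs_{ab}^2-2\theta V_a+\frac{\theta^2}2k_a^2\Bigr\}+O\Bigl(\frac{W_a+k_a^2}{K^{1/3}n^2}\Bigr).\tag{21}
$$

**Summation.** For $a<b<j$, direct calculation gives
$$
s_{ab}s_{bj}=s_{aj}(1+s_{ab}+s_{bj}).
$$
This is the three-term identity familiar from the Calogero–Sutherland model. For arbitrary weights it implies
$$
\sum_aw_ak_a^2=\sum_{a<b}(w_a+w_b)s_{ab}^2+2\sum_{a<b<j}s_{aj}\{(w_a-w_b)s_{ab}+(w_j-w_b)s_{bj}-w_b\}.\tag{22}
$$
Equal weights give $\sum_ak_a^2=2(V-U)$. Also $\sum_aW_a=2(V+U)$. Hence the remainders in (21) sum to the bound in (2).

Now sum the main terms of (21), using (22). In each pair or triple, replace every weight by the weight of the smallest index. The result is
$$
\sum_{a<b}w_a\bigl\{(2-4\theta)v_{ab}+\theta^2(v_{ab}-(b-a)s_{ab})\bigr\},
$$
which is the main term of (2). Since $|w_a-w_b|\le C|a-b|/n^3$ and $|a-b|\,|s_{ab}|\le1/g$, the replacement causes an error of at most
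$$
Cn^{-3}\sum_{a<j}\{(j-a)/g+(j-a)^2\}s_{aj}.
$$
For $1\le i\le m$ we have $s_{a,a+m}\le e^{-g(m-i)}s_{a,a+i}$. Using $m^2\le2\sum_{i\le m}i$, we get
$$
\sum_mm^2s_{a,a+m}\le\frac4g\sum_ii\,s_{a,a+i}.
$$
The error is therefore at most $CU/(n^3g)\le CU/(Kn^2)$. This proves Proposition 1. ∎

### 6.2 Proof of Proposition 2

We prove a block version, which is needed again for Proposition 3. It combines the infinite dispersion of [16, 18] with the triangular structure used in [7].

**Lemma 5.** *Let $p=p_1+\dots+p_r\le n$ and $n_j=n-p_1-\dots-p_{j-1}$. Let $\pi_j$ be a prior on a compact set of positive definite $p_j\times p_j$ matrices whose logarithmic eigenvalue gaps all exceed $g$. Let $b_j$ be the Bayes risk for estimating the eigenvalues of $\boldsymbol\Xi\sim\pi_j$ from $\mathcal W_{p_j}(n_j,\boldsymbol\Xi)$. Then $\mathcal R_{n,p}(g)\ge\sum_jb_j$.*

*Proof.* Split an observation into blocks, and consider the successive regressions
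$$
\boldsymbol x^{(j)}=\boldsymbol\beta_j\boldsymbol x^{(<j)}+\boldsymbol e_j,\qquad\boldsymbol e_j\sim N(\boldsymbol 0,\boldsymbol\Xi_j),
$$
with independent errors and no regressor for $j=1$. Take $\boldsymbol\Xi_j\sim\pi_j$ and the entries of $\boldsymbol\beta_j$ uniform on $[-h_j,h_j]$, all independent.

The covariance matrix of $(\epsilon^j\boldsymbol x^{(j)})_j$ is $\boldsymbol N_\epsilon\operatorname{diag}(\epsilon^{2j}\boldsymbol\Xi_j)\boldsymbol N_\epsilon^t$. Here $\boldsymbol N_\epsilon$ is block lower triangular and tends to $\boldsymbol I$ as $\epsilon\downarrow0$, uniformly on the support of the prior. By the min-max principle, the $j$th block of eigenvalues, divided by $\epsilon^{2j}$, tends uniformly to the spectrum of $\boldsymbol\Xi_j$. In particular the matrix lies in $\mathcal S(g)$ for small $\epsilon$.

The rescaling is a known invertible transformation of the data. The rescaled estimates may be truncated to a fixed compact interval of $(0,\infty)$ without increasing the loss. Letting $\epsilon\downarrow0$, we see that $\mathcal R_{n,p}(g)$ is at least the Bayes risk for the spectra of $\boldsymbol\Xi_1,\dots,\boldsymbol\Xi_r$ in the regression model.

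The likelihood and the prior both factorize over $j$, and the first block contributes $b_1$. For $j\ge2$, let $\hat{\boldsymbol\beta}_j$ be the least squares estimator and $\boldsymbol S_{<j}$ the product-sum matrix of the regressors. The residual product-sum matrix has law $\mathcal W_{p_j}(n_j,\boldsymbol\Xi_j)$. Integrate out $\boldsymbol\beta_j$. The posterior of $\boldsymbol\Xi_j$ is then proportional to its posterior given the residual matrix alone, multiplied by
$$
P_{\boldsymbol G}\bigl(\text{all entries of }\hat{\boldsymbol\beta}_j+\boldsymbol\Xi_j^{1/2}\boldsymbol G\boldsymbol S_{<j}^{-1/2}\text{ lie in }[-h_j,h_j]\bigr),
$$
where $\boldsymbol G$ is a standard normal matrix.

Fix the earlier $h_i$ and let $h_j\to\infty$. The laws of $\boldsymbol S_{<j}$ and $\hat{\boldsymbol\beta}_j-\boldsymbol\beta_j$ do not change. So the displayed factor tends to one in probability, uniformly on the support of $\pi_j$. The truncated loss is bounded, so the $j$th part of the Bayes risk tends to $b_j$. This part does not depend on the later $h_i$. Choosing $h_2,\dots,h_r$ large in succession proves the lemma. ∎

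For Proposition 2, take every $p_j=1$, and let $\log\Xi$ be uniform on $[-h,h]$. Given $X\sim\Xi\chi^2_d$, the posterior of $X/\Xi$ is the $\chi^2_d$ law conditioned on $[Xe^{-h},Xe^h]$. As $h\to\infty$, these endpoints tend to $0$ and $\infty$ in probability. The least posterior loss therefore tends to $\rho(d)$ in probability. Fatou's lemma and Lemma 5 give $\mathcal R_{n,p}(g)\ge\sum_a\rho(d_a)$. ∎

### 6.3 Proof of Proposition 3

Fix $h>0$, and let $m$ be a multiple of $3$. With $\boldsymbol O$ uniform on $SO(m)$, put
$$
\boldsymbol A=h\operatorname{diag}(2\boldsymbol I_{m/3},-\boldsymbol I_{2m/3}),\qquad\boldsymbol B=\boldsymbol O\boldsymbol A\boldsymbol O^t,\qquad F=\operatorname{tr}\boldsymbol A\boldsymbol B .
$$
Note that $\operatorname{tr}\boldsymbol A=0$, and that corresponding ordered eigenvalues of $\boldsymbol A$ and $-\boldsymbol A$ differ by at least $h$.

Let $P_\pm$ be the mixture over $\boldsymbol O$ of $\mathcal W_m(d,\boldsymbol I\pm\boldsymbol B/\sqrt d)$. Let $f_\pm$ be its density with respect to $\mathcal W_m(d,\boldsymbol I)$, and write $E_0$ for expectation under that law. The usual Gaussian second-moment calculation (see, e.g., Cai and Ma [2]) gives
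$$
E_0(f_+-f_-)^2=2E\bigl\{\det(\boldsymbol I-\boldsymbol A\boldsymbol B/d)^{-d/2}-\det(\boldsymbol I+\boldsymbol A\boldsymbol B/d)^{-d/2}\bigr\}.
$$
As $d\to\infty$, this tends to $2\{\phi(1/2)-\phi(-1/2)\}$, where $\phi(u)=Ee^{uF}$.

We show that $\phi$ is nearly even, by the eigenfunction method of Meckes [12]. Let $\mathcal D_{ij}$ denote differentiation along left rotation of $\boldsymbol O$ in the $(i,j)$ plane. Direct calculation gives
$$
\sum_{i<j}\mathcal D_{ij}^2F=-2mF,\qquad\sum_{i<j}(\mathcal D_{ij}F)^2=2mG,\qquad G\triangleq\frac1m\|\boldsymbol A\boldsymbol B-\boldsymbol B\boldsymbol A\|_{\mathrm{Frob}}^2 .
$$
Integration by parts yields $\phi'(u)=uE[Ge^{uF}]$.

With constants depending only on $h$, we have $G\le C_h$ and $\sum_{i<j}(\mathcal D_{ij}G)^2\le C_h/m$. The first bound gives $\phi(u)\le e^{C_hu^2/2}$. The second gives $\operatorname{Var}G\le C_h/m^2$, by the Poincaré inequality on $SO(m)$, whose constant is $O(1/m)$. Thus, for $|u|\le1$,
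$$
\phi'(u)=u\phi(u)EG+O_h(1/m),\qquad\text{so}\qquad\phi(u)=e^{u^2EG/2}+O_h(1/m).
$$
We may therefore fix $m$ so that the total variation distance between $P_+$ and $P_-$ is at most $1/4$ for all large $d$.

Let $n/2\le d\le n$. Under both hypotheses, multiply the $j$th largest population eigenvalue by $e^{-2\kappa j/\sqrt n}$. All logarithmic gaps now exceed $\kappa/\sqrt n$. For $\kappa\le1/m$, each Wishart law moves by a Kullback–Leibler divergence of at most $Cm^3\kappa^2$. If $\kappa$ is small, Pinsker's inequality shows that the two new mixtures are within total variation distance $1/2$.

For large $d$, corresponding log-eigenvalues under the two hypotheses differ by an amount between $h/(2\sqrt d)$ and $1$. Both losses satisfy $\varphi(u)+\varphi(ue^z)\ge z^2/C$ for $u>0$ and $|z|\le1$. So the equal mixture of the two priors has Bayes risk at least $mh^2/(Cn)$, with $C$ absolute.

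Apply Lemma 5 with $\lfloor p/m\rfloor$ such blocks, and with blocks of size one for the remaining coordinates. For $p\ge p_0(h)$ and $n\ge2p$, we get
$$
\mathcal R_{n,p}(\kappa/\sqrt n)\ge h^2p/(Cn).
$$
Since $\rho(d)\le2/d$, we have $R_{n,p}\le4p/n$. It remains to take $h$ large in terms of $N$. ∎

### 6.4 Proof of Proposition 4

Put $x_a=\log\lambda_a$ and $\beta_{ab}=\lambda_b/(\lambda_a-\lambda_b)$. Let $J_a$ be the Fisher information on $x_a$ contained in $\boldsymbol l$. We first prove directly the one-sided form of Sheena's information formula that we need.

Take $\boldsymbol S=\boldsymbol\Lambda^{1/2}\boldsymbol Z^t\boldsymbol Z\boldsymbol\Lambda^{1/2}$, and define
$$
N_a=|\boldsymbol z_a|^2-n,\qquad N_{ab}=(\boldsymbol z_a^t\boldsymbol z_b)^2-n-N_a-N_b .
$$
The variables $N_a$ and $N_{ab}$, $a<b$, are mutually orthogonal, with $EN_a^2=2n$ and $EN_{ab}^2=2n(n+1)$. The score of $\boldsymbol l$ for $x_a$ is $E[N_a\mid\boldsymbol l]/2$.

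Given $\boldsymbol l$, the density of $\boldsymbol H$ is proportional to $\exp(-\operatorname{tr}\boldsymbol\Lambda^{-1}\boldsymbol S/2)$. Integrating $S_{ab}$ by parts along the rotation in the $(a,b)$ plane gives
$$
E[S_{aa}-S_{bb}\mid\boldsymbol l]=(\lambda_b^{-1}-\lambda_a^{-1})E[S_{ab}^2\mid\boldsymbol l].
$$
Equivalently, $N_{ab}-\beta_{ab}N_a-\beta_{ba}N_b$ has conditional mean zero given $\boldsymbol l$. Hence
$$
J_a\le\frac14E\Bigl\{N_a+\frac1n\sum_{b\ne a}\beta_{ab}(N_{ab}-\beta_{ab}N_a-\beta_{ba}N_b)\Bigr\}^2=\frac n2-\frac12\sum_{b\ne a}\beta_{ab}^2+O(1/n),\tag{23}
$$
uniformly on compact subsets of $\{x_1>\dots>x_p\}$.

We now follow the variational approach of Levit [11], using a van Trees inequality (cf. [5]). Let $\psi$ be smooth and compactly supported in this region, with $\int\psi^2=1$. Give $\boldsymbol x$ the prior density $\psi^2$, and let $\boldsymbol\Gamma$ be independent and uniform. The posterior of $\boldsymbol\lambda$ depends on $\boldsymbol S$ only through $\boldsymbol l$. So it suffices to consider bounded estimators that are functions of $\boldsymbol l$.

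Let $q$ be the joint density of $(\boldsymbol x,\boldsymbol l)$, and let $\partial_a=\partial/\partial x_a$. Integration by parts gives
$$
\iint(\hat\lambda_ae^{-x_a}-1)(\partial_aq-q)=\iint(\hat\lambda_a-e^{x_a})\,\partial_a(e^{-x_a}q)=1 .
$$
By the Cauchy–Schwarz inequality,
$$
\iint(\hat\lambda_a/\lambda_a-1)^2q\ \ge\ \Bigl\{1+\int J_a\psi^2+4\int(\partial_a\psi)^2\Bigr\}^{-1}.
$$
Insert (23), divide by two and sum over $a$. We have
$$
\sum_{a\ne b}\beta_{ab}^2=\binom p2+2V,\qquad R_{n,p}=\frac p{n+2}+\binom p2n^{-2}+O(n^{-3}).
$$
Therefore the Bayes risk is at least
$$
R_{n,p}+n^{-2}\int\bigl(2V\psi^2-8|\nabla\psi|^2\bigr)+O(n^{-3}),\tag{24}
$$
where the last constant depends only on $p$ and $\psi$.

It remains to choose $\psi$. We use the standard near-extremal functions of Hardy's inequality. Put $u=x_1-x_2$ and $\boldsymbol w=((x_1+x_2)/2,x_3,\dots,x_p)$. Let $\chi(\boldsymbol w)$ be smooth and compactly supported where the coordinates of $\boldsymbol w$ are strictly decreasing. Let $\alpha$ be smooth and supported in $[1,2]$. Normalize both in $L^2$, and for large $M$ put
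$$
\psi_M=u^{1/2}\,\alpha(-M^{-1}\log u)\,\chi(\boldsymbol w).
$$
On its support $V=u^{-2}+O(1)$. Also $\int|\nabla\psi_M|^2=2\int(\partial_u\psi_M)^2+O(1)$. It follows that
$$
\int V\psi_M^2=M+O(1),\qquad\int|\nabla\psi_M|^2=M/2+O(1).
$$

Fix $M$ so large that the normalized function $\psi$ satisfies $8\int|\nabla\psi|^2<(4+\varepsilon)\int V\psi^2$. The prior is then supported in $\mathcal S(g)$ for some $g>0$. By (24), for all large $n$ and every estimator, the prior mean of
$$
R(\hat{\boldsymbol\lambda},\boldsymbol\Sigma)-R_{n,p}+(2+\varepsilon)V/n^2
$$
is positive. This quantity is therefore positive at some $\boldsymbol\Sigma\in\mathcal S(g)$. ∎

## References

[1] Amari, S. (1982). Differential geometry of curved exponential families – curvatures and information loss. *Ann. Statist.* 10.

[2] Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19.

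[3] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

[4] Dey, D. K. (1988). Simultaneous estimation of eigenvalues. *Ann. Inst. Statist. Math.* 40.

[5] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

[6] Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* 53.

[7] James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1.

[8] Jin, C. (1993). A note on simultaneous estimation of eigenvalues of a multivariate normal covariance matrix. *Statist. Probab. Lett.* 16.

[9] Jirak, M. and Wahl, M. (2023). Relative perturbation bounds with applications to empirical covariance operators. *Adv. Math.* 412.

[10] Lawley, D. N. (1956). Tests of significance for the latent roots of covariance and correlation matrices. *Biometrika* 43.

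[11] Levit, B. Y. (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* 25.

[12] Meckes, E. (2009). On the approximate normality of eigenfunctions of the Laplacian. *Trans. Amer. Math. Soc.* 361.

[13] Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Lecture Notes in Math.* 1206.

[14] Sheena, Y. (2012). Inference on the eigenvalues of the covariance matrix of a multivariate normal distribution – geometrical view. arXiv:1211.5733.

[15] Sheena, Y. and Takemura, A. (2007). An asymptotic expansion of Wishart distribution when the population eigenvalues are infinitely dispersed. *Statist. Methodol.* 4.

[16] Sheena, Y. and Takemura, A. (2007). Inference on eigenvalues of Wishart distribution using asymptotics with respect to the dispersion of population eigenvalues. arXiv:0704.2278.

[17] Sheena, Y. and Takemura, A. (2009). Admissible estimator of the eigenvalues of variance-covariance matrix for multivariate normal distributions – detailed proof. arXiv:0908.1701.

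[18] Takemura, A. and Sheena, Y. (2005). Distribution of eigenvalues and eigenvectors of Wishart matrix when the population eigenvalues are infinitely dispersed and its application to minimax estimation of covariance matrix. *J. Multivariate Anal.* 94.

[19] Tsai, M.-T. (2018). On the maximum likelihood estimation of a covariance matrix. *Math. Methods Statist.* 27.
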